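# Finite Certificates and Computable Bounds for Kantorovich-Type Convergence Criteria in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study iterative methods, with or without memory, that are built with rational coefficients from values, derivatives and integral divided differences of an operator, and that obey Picard's error bound on affine equations. We assume Lipschitz and center-Lipschitz conditions with rational data. Convergence includes remaining in a ball on which the Banach lemma provides the required inverses. Strictly below the solvability limit, one equation is the worst case for all such methods of a given memory, and a method converges for every admissible equation if and only if a finite certificate of elementary estimates exists. Its optimal error bounds are then computable, and finite triangular systems approach them. The best constant in the convergence criterion is also computable, and is determined by finite-dimensional equations, in two cases: complex spaces, and real spaces under a global Lipschitz condition with no smaller center constant. In the remaining real cases we approximate it from below only.

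**Keywords:** Banach space; semilocal convergence; Kantorovich criterion; majorizing sequence; computability

## 1. Introduction

Let $X$ be a Banach space over $\mathbb K=\mathbb R$ or $\mathbb C$. A solution $x^*$ of

$$F(x)=0,\qquad F:\Omega\subseteq X\to X,$$

is usually approximated by an iteration

$$x_{n+1}=\varphi(x_n,\dots,x_{n-m}).\tag{1}$$

Write $[y,z;F]=\int_0^1F'(z+\tau(y-z))\,d\tau$. The standard examples are the following.

- Picard: $x_{n+1}=x_n-F(x_n)$.
- Newton: $x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)$.
- Secant: $x_{n+1}=x_n-[x_n,x_{n-1};F]^{-1}F(x_n)$.
- Steffensen-like: $x_{n+1}=x_n-[x_n+\lambda_1F(x_n),x_n+\lambda_2F(x_n);F]^{-1}F(x_n)$.
- Stirling, in the form of Rall [6]: $x_{n+1}=x_n-F'(x_n-F(x_n))^{-1}F(x_n)$.

A semilocal theorem guarantees convergence when the initial residual $\eta$ is below a constant that depends on the Lipschitz data. Argyros [1] asked whether such criteria can be weakened, whether their error bounds can be tightened, and whether all these methods can be treated uniformly. He obtained sufficient conditions from a parametrized majorizing sequence, continuing work such as [5]. Each result of this kind leaves open whether another improvement is possible. We therefore ask:

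- **Q1.** Is there one criterion for all these methods that is necessary as well as sufficient?
- **Q2.** Can infinite-dimensional equations behave worse than finite systems?
- **Q3.** Can the best criterion and the best error bounds be computed from the formula of the method?

Optimal results are classical for Newton's method and the secant method under a single Lipschitz condition, where a scalar quadratic is extremal [2–4]. The scalar quadratic is not extremal in general, as Example 1 shows. The closest general theory is performance estimation, which computes exact worst cases of first-order optimization methods in Euclidean spaces [7,8]. Its exact extension to Newton-type iterations in [9] concerns one variable. Proof mining [10] extracts uniform bounds from a given proof, but does not assert that they are optimal. For one fixed analytic iteration, the set of good starting points may even be noncomputable [11].

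For the methods and hypotheses defined in Section 2, we obtain these answers.

1. Strictly below the solvability limit, convergence on the whole class is equivalent to convergence on one equation, and also to the existence of a finite certificate (Theorem 1).
2. When these conditions hold, the optimal error bounds are suprema over finite triangular systems, and they are computable (Theorem 2).
3. The optimal constant $\eta^*$ can always be approximated from below. It is computable, and is unchanged by restriction to finite dimensions, in complex spaces and in real spaces under a single global Lipschitz condition (Theorem 4).

The difficulty in Q2 is that the span of the iterates need not be the range of a projection of norm close to one. Projecting the equation onto that span can therefore destroy the constants. We instead unroll the equation into a chain, and let the dimension grow along the chain. The further difficulty in Q3 is that nonconvergence is an infinite event. We turn it into a finite one by slightly increasing $\eta$.

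Several ideas come from other fields. Building a model from derivable inequalities is standard in logic, and [12] gives a quantitative version. Computing a quantity by enumerating proofs on one side and finite-dimensional models on the other is used for operator norms in [13]. Lemma 2 is the affine equivariance familiar from numerical integration [14].

Section 2 contains the convergence analysis, Section 3 the examples, and Section 4 the conclusions.

## 2. Optimal Majorizing Sequences and Convergence Analysis

We take $x_0=0$ and write $F=I-G$. The open and closed balls of radius $r$ about $0$ are denoted by $U(r)$ and $U[r]$.

**Definition 1.** A *method* (1) is a finite list of instructions acting on two kinds of objects, *points* and *vectors*. The inputs $x_n,\dots,x_{n-m}$ and the output $x_{n+1}$ are points. From earlier points $y,z,y_i,z_i$ and earlier vectors $v$, an instruction forms one of the following:

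- (I1) the point $y+v$, the vector $y-z$, or a rational linear combination of vectors;
- (I2) the vector $F(y)$;
- (I3) the vector $Av$ or $A^{-1}v$, where $A=\sum_ic_i[y_i,z_i;F]$, the $c_i$ are rational, and $\sum_ic_i=1$.

We also require that, for every affine map $G(x)=c+Bx$ with $\|B\|<1$ and arbitrary inputs,

$$\|x_{n+1}-x^*\|\le\|B\|\max_{0\le j\le m}\|x_{n-j}-x^*\|.\tag{2}$$

Let $\Lambda$ be the largest value of $\sum_i|c_i|$ over the inverted operators, with $\Lambda=1$ if there are none.

The five methods of Section 1, with $\lambda_1,\lambda_2$ rational, satisfy Definition 1 with $\Lambda=1$. So do Kurchatov's method, the midpoint method and Traub's two-step method. Jarratt's method has $\Lambda=2$. For all of these except Picard's method, the left side of (2) is zero.

Fix rational data

$$0\le q<1,\qquad 0<\ell_0\le\ell,\qquad b\ge0,\qquad 0<\rho\le\frac{1-q}{\Lambda\ell_0},$$

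and a radius $R\ge\rho$ that is rational or infinite. The letters $\eta,\eta',\eta''$ denote positive rationals.

A *problem* $P$ of the class $\mathcal P(\eta)$ consists of a Banach space $X$ over $\mathbb K$, a Fréchet differentiable map $G:U(R)\to X$, and starting points $x_{-1},\dots,x_{-m}$, such that for all $x,y\in U(R)$:

- (A1) $\|G(0)\|\le\eta$ and $\|x_{-j}\|\le b\eta$;
- (A2) $\|G'(0)\|\le q$;
- (A3) $\|G'(x)-G'(0)\|\le\ell_0\|x\|$;
- (A4) $\|G'(x)-G'(y)\|\le\ell\|x-y\|$.

For $q=0$ and $R=\rho=1/\ell_0$, these are the Lipschitz hypotheses (A) of [1] on that ball, after $F$ is replaced by $F'(x_0)^{-1}F(x_0+\cdot)$.

The *nodes* of a run are the starting points, the iterates, and the points used as arguments in (I2) or (I3). If the nodes lie in $U[\sigma]$ with $\sigma<\rho$, then every operator to be inverted has the form

$$A=I-C,\qquad\|C\|\le q+\Lambda\ell_0\sigma<1.\tag{3}$$

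We stop a run as soon as it creates a node of norm at least $\rho$, and say that it *escapes*. It escapes *strictly* if that norm exceeds $\rho$. The method *converges on* $P$ if the run never escapes and $x_n$ tends to a solution. The optimal constant is

$$\eta^*=\sup\{\eta:\text{the method converges on every }P\in\mathcal P(\eta)\}.$$

The *solvability limit* is $\bar\eta=(1-q)\rho-\ell_0\rho^2/2$. For $\eta>\bar\eta$, the scalar map $\eta+qx+\ell_0x^2/2$ has no real or complex fixed point in $U[\rho]$. Hence $\eta^*\le\bar\eta$.

For $\eta<\bar\eta$, let $t^*<\rho$ be the smaller fixed point of this scalar map, and put $\gamma=q+\ell_0t^*<1$. Every $G$ of the class is a $\gamma$-contraction of $U[t^*]$ into itself. Its fixed point $x^*$ and its Picard iterates $p_0=0$, $p_{k+1}=G(p_k)$ satisfy

$$\|x^*-p_k\|\le\gamma^k\rho.\tag{4}$$

There is no other solution of norm at most $\rho$, because $\|G'\|<1$ on $U(\rho)$.

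We begin with three elementary lemmas.

**Lemma 1.** *For $\eta<\bar\eta$, one can compute a rational $r>0$ with the following property. If $P\in\mathcal P(\eta)$ and $m+1$ consecutive iterates lie within $r$ of $x^*$, then the run does not escape afterwards, and it converges to $x^*$ R-linearly, uniformly in $P$.*

**Proof.** Fix a rational $\sigma\in(t^*,\rho)$ and put $B=G'(x^*)$. Take inputs within $\delta$ of $x^*$, and compare the step for $G$ with the step for $x^*+B(x-x^*)$. We have

$$\|F(y)-(I-B)(y-x^*)\|\le\tfrac\ell2\|y-x^*\|^2,$$

$$\|[y,z;F]-(I-B)\|\le\ell\max\{\|y-x^*\|,\|z-x^*\|\}.$$

Using (3), induction over the instructions gives a computable constant $C_0$ such that the following holds for $\delta\le1/C_0$. Every point lies in $U[\sigma]$ and within $C_0\delta$ of $x^*$, every vector has norm at most $C_0\delta$, and corresponding objects of the two steps differ by at most $C_0\delta^2$.

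By (2), the output lies within $(\gamma+C_0\delta)\delta$ of $x^*$. It suffices to choose $r$ with $\gamma+C_0r<1$. ∎

In particular $\eta^*>0$, since for small $\eta$ the starting points already lie within such a radius of $x^*$.

**Lemma 2.** *Let $G$ and $\tilde G$ be $C^1$ on open convex sets. Let $T$ be a continuous affine map, with linear part $L$, such that $T\circ G=\tilde G\circ T$ wherever both sides are defined. Suppose a step is defined for $G$ on some inputs, and for $\tilde G$ on their images under $T$. Then $T$ maps the points, and $L$ the vectors, of the first step to those of the second.*

**Proof.** We have $\tilde F(Ty)=LF(y)$, and hence $\tilde F'(Ty)L=LF'(y)$. Thus $\tilde AL=LA$ for corresponding operators in (I3), and $\tilde A^{-1}L=LA^{-1}$ when they are inverted. Now use induction over the instructions. ∎

**Lemma 3.** *Fix $\eta$, $n$ and a rational $\sigma\in(0,\rho)$, and put $\sigma'=(\sigma+\rho)/2$. One can compute a constant $K$ such that the following holds whenever $P\in\mathcal P(\eta)$ and $0\le K\varepsilon\le\sigma'-\sigma$.*

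*Consider the first $n$ steps of the exact run and of an inexact run. Suppose the starting points differ by at most $\varepsilon$. Suppose also that, while its nodes lie in $U[\sigma']$, the inexact run performs (I1) and (I2) with error at most $\varepsilon$, and (I3) with error at most $\varepsilon(1+\|v\|)$.*

*If, in one of the runs, all nodes preceding a given object lie in $U[\sigma]$, then both runs reach this object, and its two values differ by at most $K\varepsilon$.*

**Proof.** On $U[\sigma']$, the map $F$ is bounded and $2$-Lipschitz. The operators $A$ are bounded and Lipschitz in their nodes, and by (3) so are the required inverses. All constants are explicit. Induction over the finitely many instructions therefore bounds the objects, and bounds the discrepancy by $K\varepsilon$. At each stage, the inequality $K\varepsilon\le\sigma'-\sigma$ keeps the nodes of the other run in $U[\sigma']$. ∎

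Next we formalize the estimates used in convergence proofs. Let $\mathbb Q_{\mathbb K}$ be $\mathbb Q$ or $\mathbb Q(i)$, according to the field. Let $V_0$ be the $\mathbb Q_{\mathbb K}$-vector space with basis $\xi_1,\dots,\xi_m$. Let $V_{k+1}$ have as a basis the $\xi_j$ together with formal symbols $g(u)$ and $d(u,v)$ for $u,v\in V_k$. The elements of the countable space $V=\bigcup_kV_k$ are called *terms*.

Every problem gives a linear evaluation map $\pi:V\to X$, defined by

$$\pi\xi_j=x_{-j},\qquad\pi g(u)=G(\pi u),\qquad\pi d(u,v)=G'(\pi u)\pi v.$$

The last two values are set to $0$ if $\|\pi u\|\ge R$.

We derive statements $|v|\le c$, with $c\ge0$ rational, by the following rules. In them, $u,u'$ are terms for which a bound smaller than $R$ has been derived, $v,v'$ are terms for which some bound has been derived, and $\alpha,\alpha'\in\mathbb Q_{\mathbb K}$.

- (E1) $|0|\le0$, $\ |g(0)|\le\eta$ and $|\xi_j|\le b\eta$.
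- (E2) If $|v|\le a$, $|v'|\le a'$ and $|\alpha|a+|\alpha'|a'\le c$, then $|\alpha v+\alpha'v'|\le c$.
- (E3) $|d(u,\alpha v+\alpha'v')-\alpha d(u,v)-\alpha'd(u,v')|\le0$.
- (E4) If $|v|\le c$, then $|d(0,v)|\le qc$.
- (E5) If $|u|\le a$ and $|v|\le c$, then $|d(u,v)-d(0,v)|\le\ell_0ac$.
- (E6) If $|u-u'|\le a$ and $|v|\le c$, then $|d(u,v)-d(u',v)|\le\ell ac$.
- (E7) If $|u-u'|\le a$, then $|g(u)-g(u')-d(u',u-u')|\le\ell a^2/2$.

By (A1)–(A4) and Taylor's formula, a derived statement $|v|\le c$ implies $\|\pi v\|\le c$ in every problem of $\mathcal P(\eta)$.

To express a run by terms, fix $k$. Replace each integral by its Riemann sum over $k$ equal subintervals, and each inverse $(I-C)^{-1}$ by the first $k$ terms of its Neumann series. Every object $y$ of the run then becomes a term $y^{[k]}$. The Picard iterate $p_k$ is represented by the term $\hat p_k=g(\cdots g(0)\cdots)$.

By (A4) and (3), the values $\pi y^{[k]}$ form an inexact run in the sense of Lemma 3, with a computable error $\varepsilon_k=O(1/k)$. For $\eta<\bar\eta$ and given $n,\sigma$, choose computable rationals

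$$\delta_k\ge K\varepsilon_k+\gamma^k\rho,\qquad\delta_k\to0.$$

**Definition 2.** A *certificate* for $\eta<\bar\eta$ consists of integers $n,k$, a rational $\sigma\in(0,\rho)$ with $2\delta_k\le\min\{r,\rho-\sigma\}$, and derivations of

$$|y^{[k]}|\le\sigma\ \text{ for every node }y\text{ of the first }n\text{ steps},$$

$$|x_{n-j}^{[k]}-\hat p_k|\le r/2\ \text{ for }0\le j\le m.$$

A certificate is a finite object that can be checked mechanically. We can now state the unified criterion.

**Theorem 1.** *Let $\eta<\bar\eta$. There is a problem $P^\circ\in\mathcal P(\eta)$ on a separable space, depending only on $\eta$, the data and $m$, such that the following are equivalent for every method as above:*

1. *The method converges on every problem of $\mathcal P(\eta)$.*
2. *The method converges on $P^\circ$.*
3. *A certificate for $\eta$ exists.*

*In that case $P^\circ$ attains, for all $n$ simultaneously, the optimal bounds*

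$$e_n=\sup_{\mathcal P(\eta)}\|x_n-x^*\|,\qquad s_n=\sup_{\mathcal P(\eta)}\|x_{n+1}-x_n\|.$$

*Moreover, $t_n=s_0+\dots+s_{n-1}$ converges, and it has the smallest increments among all majorizing sequences valid for the class.*

**Proof.** Let $\nu(v)$ be the infimum of the derivable bounds for $v$, with $\inf\emptyset=\infty$. By (E1) and (E2), $\nu$ is a seminorm on the subspace $V_f=\{\nu<\infty\}$. Let $X^\circ$ be the completion of $V_f/\ker\nu$. Scalar multiplication extends by continuity, so $X^\circ$ is a separable Banach space over $\mathbb K$.

Take infima in (E3)–(E6). For $\nu(u)<R$, the map $v\mapsto d(u,v)$ then induces a bounded $\mathbb K$-linear operator $D(u)$ on $X^\circ$, and

$$\|D(0)\|\le q,\qquad\|D(u)-D(0)\|\le\ell_0\nu(u),\qquad\|D(u)-D(u')\|\le\ell\nu(u-u').$$

By (E1) and (E7), we have $g(u)\in V_f$ and

$$\nu\big(g(u)-g(u')-d(u',u-u')\big)\le\tfrac\ell2\nu(u-u')^2.$$

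Thus $g$ and $D$ are Lipschitz on bounded sets. They pass to the quotient and extend continuously to the ball $U(R)$ of $X^\circ$. The last inequality shows that the extension $G^\circ$ of $g$ has derivative $D$. With the starting points $\xi_j$, this defines $P^\circ\in\mathcal P(\eta)$.

For any $P\in\mathcal P(\eta)$ we have $\|\pi v\|\le\nu(v)$. Hence $\pi$ induces a linear map $L:X^\circ\to X$ that preserves the starting points and satisfies

$$\|L\|\le1,\qquad L\circ G^\circ=G\circ L.$$

Apply Lemma 2 one instruction at a time. As long as the run on $P^\circ$ does not escape, $L$ maps it onto the run on $P$, which therefore does not escape either. Also, $L$ maps the solution of $P^\circ$ to that of $P$.

This proves that statements 1 and 2 are equivalent, and that $P^\circ$ attains $e_n$ and $s_n$. The series $\sum s_n$ converges by Lemma 1 applied to $P^\circ$. The minimality of the increments follows from their definition.

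Suppose a certificate exists, and let $P\in\mathcal P(\eta)$. By Lemma 3, the first $n$ steps do not escape. With (4), the same lemma gives

$$\|x_{n-j}-x^*\|\le r/2+\delta_k\le r\qquad(0\le j\le m).$$

Lemma 1 now gives convergence.

Conversely, suppose the method converges on $P^\circ$. Choose $n$ so that $x_n,\dots,x_{n-m}$ lie within $r/4$ of its solution. Choose a rational $\sigma<\rho$ that exceeds the norms of all nodes up to that time. In $X^\circ$, the classes of the terms $y^{[k]}$ form the discretized run for $G^\circ$. By Lemma 3 and (4), for large $k$ we have $\nu(y^{[k]})<\sigma$ for all these nodes, and $\nu(x_{n-j}^{[k]}-\hat p_k)<r/2$. By the definition of $\nu$ and by (E2), the required derivations exist. ∎

Certificates give estimates in one direction. For the other direction we need examples with a finite description.

A *test problem* is a problem on $\mathbb K^N$ with three properties:

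- The norm is the maximum of the moduli of finitely many linear forms over $\mathbb Q_{\mathbb K}$.
- The starting points have coordinates in $\mathbb Q_{\mathbb K}$, and $G$ is semialgebraic over $\mathbb Q$.
- The map $G$ is triangular, meaning that each component depends only on the preceding variables.

Membership of a test problem in $\mathcal P(\eta)$ is a first-order sentence over the reals. It is therefore decidable by Tarski's theorem [15]. The values $\pi y^{[k]}$ in a test problem are algebraic and can be computed exactly.

**Lemma 4.** *Let $P\in\mathcal P(\eta)$, let $E\subseteq X$ be a finite-dimensional subspace with a fixed basis, and let $\sigma<\rho$ and $\varepsilon>0$. There is a map $H:E\cap U(R)\to X$, given by a finite sum*

$$H(x)=G(0)+G'(0)x+\sum_ih_i(x)v_i,\qquad v_i\in X,$$

*with the following properties. The scalar functions $h_i$ are semialgebraic over $\mathbb Q$, have Lipschitz derivatives, and satisfy $h_i(0)=0$ and $h_i'(0)=0$. The map $H$ satisfies (A3) and (A4) with the constants multiplied by $1+\varepsilon$. It lies within $\varepsilon$ of $G|_E$ in the $C^1$ norm on $E\cap U[\sigma]$.*

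**Proof.** On $E$, put $N(x)=G(x)-G(0)-G'(0)x$. Then $\|N(x)\|\le\ell_0\|x\|^2/2$, $\ \|N'(x)\|\le\ell_0\|x\|$, and $N'$ is $\ell$-Lipschitz. If $R<\infty$, replace $N(x)$ by $N(\beta x)$ with $\beta<1$ close to $1$. The bounds are preserved, and $N$ is now defined on a ball of radius larger than $R$.

Suppose $\mathbb K=\mathbb C$. Then $N$ is holomorphic. If $R=\infty$, it is a quadratic polynomial by Liouville's theorem. If $R<\infty$, its Taylor polynomials converge in $C^2$ on $E\cap U[R]$ and have no terms of degree below two. In both cases the $h_i$ can be taken to be monomials.

Suppose $\mathbb K=\mathbb R$. Let $|x|_2$ be the Euclidean norm of the coordinates. Choose $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. For $M\ge1$, put $\chi_M(x)=\chi(M^{-1}\log|x|_2)$. Then

$$\|\chi_M^{(i)}(x)\|\le\frac{C_E}{M\|x\|^i},\qquad i=1,2.$$

By the product rule, $N_1=\chi_MN$ satisfies (A3) and (A4) with the constants multiplied by $1+3C_E/M$. It vanishes near $0$ and outside a bounded set. As $M\to\infty$, it tends to $N$ in $C^1$ on $E\cap U[\sigma]$. Fix a large $M$.

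Mollify $N_1$ at a small scale to obtain a smooth map $N_2$. This does not increase the Lipschitz constant of the derivative. It changes the center constant arbitrarily little, because the derivatives converge uniformly and vanish on a fixed neighborhood of $0$.

Choose a $C^2$ piecewise polynomial function $\omega$ of $|x|_2^2$, with rational data, that equals $1$ on the support of $N_2$ and vanishes near $0$ and outside a bounded set. On the compact set $\operatorname{supp}\omega\cap U[R]$, approximate $N_2$ in $C^2$ by a polynomial $\Pi$ with coefficients in $X$. Bernstein polynomials of a smooth extension to a cube will do.

Then $\omega\Pi-N_2=\omega(\Pi-N_2)$ is small in $C^2$ on all of $E\cap U(R)$, and it vanishes near $0$. Take $H(x)=G(0)+G'(0)x+\omega(x)\Pi(x)$. ∎

**Theorem 2.**

*(a) If the run escapes on some problem of $\mathcal P(\eta)$, then for every $\eta'>\eta$ it escapes strictly on a test problem of $\mathcal P(\eta')$.*

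*(b) Suppose $\eta<\bar\eta$ and the method converges on every problem of $\mathcal P(\eta)$. Then $e_n$ and $s_n$ are the suprema over the test problems of $\mathcal P(\eta)$. One algorithm computes them to any prescribed accuracy from the method, the data, $\eta$ and $n$.*

**Proof.** *Step 1: unrolling.* For $P\in\mathcal P(\eta)$ and $J\ge1$, define a problem $P_J\in\mathcal P(\eta)$ on $X^{J+1}$, with the maximum norm, by

$$G_J(z_0,\dots,z_J)=(0,G(z_0),\dots,G(z_{J-1})).$$

Its starting points are $(x_{-j},\dots,x_{-j})$. For $\eta<\bar\eta$, its solution is $(p_0,\dots,p_J)$.

Suppose that no run on any $P_J$ escapes. By Lemma 2, the $j$-th component $y^{(j)}$ of an object does not depend on $J\ge j$. We claim that

$$y^{(j)}\to y\qquad(j\to\infty)\tag{5}$$

for every object $y$ that the run on $P$ reaches.

We use induction over the instructions. The claim is clear for the starting points and for (I1). For (I2), the components are $y^{(j)}-G(y^{(j-1)})$, which tend to $F(y)$.

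For (I3), write $A=I-C$, and let $C_j$ be formed like $C$ from the $j$-th components of the nodes. Then $C_j\to C$ in operator norm. The components of $Av$ are $v^{(j)}-C_{j-1}v^{(j-1)}$, which tend to $Av$. For $u=A^{-1}v$, the components satisfy $u^{(j)}=v^{(j)}+C_{j-1}u^{(j-1)}$. Hence

$$u^{(j)}-u=C_{j-1}(u^{(j-1)}-u)+(C_{j-1}-C)u+v^{(j)}-v.$$

Since $\lim\|C_j\|<1$ by (3), we get $u^{(j)}\to u$. This proves (5).

*Step 2: finite dimension.* Fix $J$, $\sigma<\rho$ and $\varepsilon>0$, and let $\sigma'$ be as in Lemma 3. Let $E_0$ be the span of the starting points. Given $E_j$, let $H_j$ be the map of Lemma 4 for $E_j$, $\sigma'$ and $\varepsilon$. Let $E_{j+1}$ be spanned by $E_0$, $G(0)$, $G'(0)E_j$ and the vectors $v_i$ of $H_j$. The map

$$\tilde G(z_0,\dots,z_J)=(0,H_0(z_0),\dots,H_{J-1}(z_{J-1}))$$

acts in the finite-dimensional subspace $E_0\times\dots\times E_J$ of $X^{J+1}$, and it is triangular.

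Perturb its finitely many coefficients and the starting points into $\mathbb Q_{\mathbb K}$, leaving zero entries unchanged. Replace the norm by a slightly larger norm of the required form. By the properties of the $h_i$, these changes affect the constants in (A1)–(A4) arbitrarily little. Finally, multiply $\tilde G$ and the starting points by a rational number slightly below $1$. We obtain a test problem $\tilde P\in\mathcal P(\eta)$ whose map is $O(\varepsilon)$-close to $G_J$ in $C^1$ on the ball $U[\sigma']$ of the subspace.

For small $\varepsilon$, the identity

$$\tilde A^{-1}v-A^{-1}v=A^{-1}(A-\tilde A)\tilde A^{-1}v$$

and (3) show that the run on $\tilde P$ is an inexact run on $P_J$ with error $O(\varepsilon)$. The implied constant does not depend on the dimensions. By Lemma 3, every finite part of the run on $P_J$, up to and including a first escaping node, is approximated arbitrarily well by runs on test problems. If $\eta<\bar\eta$ and $\sigma\ge t^*$, the solutions are also $O(\varepsilon)$-close, by the contraction property.

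*Step 3: proof of (a).* Replace $G$ by $\lambda G(\cdot/\lambda)$ and $x_{-j}$ by $\lambda x_{-j}$, with $\lambda>1$ rational. This gives a problem of $\mathcal P(\lambda\eta)$ whose nodes are multiplied by $\lambda$. For $\lambda$ close to $1$, an escape thus becomes strict.

Apply this to the given problem. By (5), some $P_J$ must then have an escaping run. Scale $P_J$ in the same way, keeping the total factor below $\eta'/\eta$. Step 2 gives the required test problem.

*Step 4: proof of (b).* By (4) and (5), we have $\|x_n^{(J)}-p_J\|\to\|x_n-x^*\|$. Together with Step 2, this shows that $e_n$ is the supremum over test problems.

To compute $e_n$, enumerate the pairs $k,\sigma$ with $2\delta_k\le\rho-\sigma$, and run two searches.

- If the bounds $|y^{[k]}|\le\sigma$ for all nodes of the first $n$ steps and $|x_n^{[k]}-\hat p_k|\le c$ have been derived, record the upper bound $c+\delta_k$.
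- If, in a test problem of $\mathcal P(\eta)$, the values $\pi y^{[k]}$ of these nodes lie in $U[\sigma]$, record the lower bound $\|\pi(x_n^{[k]}-\hat p_k)\|-\delta_k$.

Both bounds are valid by Lemma 3. The upper bounds have infimum $e_n$, because $P^\circ$ attains $e_n$ and its norm is $\nu$. The lower bounds have supremum $e_n$ by the first assertion. Stop when the gap is small enough. The same argument applies to $s_n$, with the term $x_{n+1}^{[k]}-x_n^{[k]}$ and the error $2\delta_k$. ∎

A run could fail to converge without ever escaping, and Theorem 2 would not detect this. The next theorem shows that, in two cases, any increase of $\eta$ then produces an escape.

**Theorem 3.** *Assume one of the following:*

- *Case 1: $\mathbb K=\mathbb C$.*
- *Case 2: $\mathbb K=\mathbb R$, $\ \ell_0=\ell$ and $R=\infty$.*

*Let $\eta<\min\{\eta',\bar\eta\}$. If no run on $\mathcal P(\eta')$ escapes, then the method converges on every problem of $\mathcal P(\eta)$. In Case 2, with $\theta=\min\{\eta'/\eta,\ 1+\ell(\eta'-\eta)\}$, we have*

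$$\|x_n-x^*\|\le\rho(\theta^{-k}+\gamma^k)\qquad\text{for }k\ge1,\ n\ge k(m+1)-m.\tag{6}$$

**Proof.** Let $P\in\mathcal P(\eta)$.

**Case 1.** Choose $\eta''$ with $\eta<\eta''<\min\{\eta',\bar\eta\}$. For complex $\zeta$ with $|\zeta|<\eta''/\eta$, the map $G+(\zeta-1)G(0)$ and the starting points $\zeta x_{-j}$ form a problem of $\mathcal P(\eta'')$.

Its iterates $x_n(\zeta)$ are holomorphic in $\zeta$ and bounded by $\rho$. So is its solution $x^*(\zeta)$, which is a uniform limit of Picard iterates. Since $x^*(0)=0$, Lemma 1 shows that $x_n(\zeta)-x^*(\zeta)\to0$ uniformly on a small disc about $0$. Apply Hadamard's three circles theorem after composing with arbitrary functionals of norm one. It gives convergence in norm at $\zeta=1$.

**Case 2.** We build problems of $\mathcal P(\eta')$ that magnify the error of the run on $P$.

Let $\tau_k$ and $\tau_k'$ be the Picard iterates, starting from $0$, of $\eta+qt+\ell t^2/2$ and $\eta'+qt+\ell t^2/2$, respectively. For $k\ge1$,

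$$\|p_k\|\le\tau_k\le t^*,\qquad\tau_k'\ge\tau_k+\eta'-\eta.$$

Since $q+\ell\tau_k<1$, it follows that $\theta\|G'(p_k)\|\le\theta(q+\ell\tau_k)\le q+\ell\tau_k'$. Put

$$B_k=\frac{\theta\,G'(p_k)}{q+\ell\tau_k'},\qquad N_k(y)=G(p_k+y)-p_{k+1}-G'(p_k)y.$$

Then $\|B_k\|\le1$, $\ N_k(0)=0$, $\ N_k'(0)=0$, and $N_k'$ is $\ell$-Lipschitz on $X$.

Let $Y=\mathbb R\times X$, with norm $\|(t,y)\|=|t|+\|y\|$. Define $\Phi_0:X\to Y$ and, for $k\ge1$, $\Phi_k:Y\to Y$ by

$$\Phi_0(y)=\big(\eta',\ \theta G(y/\theta)-\theta p_1\big),$$

$$\Phi_k(t,y)=\Big(\eta'+qt+\tfrac\ell2t^2,\ \ (q+\ell t)B_ky+\theta^{k+1}N_k(y/\theta^k)\Big).$$

All these maps satisfy $\|\Phi_k(0)\|=\eta'$ and $\|\Phi_k'(0)\|\le q$. Their derivatives are $\ell$-Lipschitz. This is clear for $k=0$. For $k\ge1$, take two points that differ by $(\Delta t,\Delta y)$. The difference of the two derivatives, applied to $(a,h)$, has norm at most

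$$\ell\big(|\Delta t||a|+|\Delta t|\|h\|+\|\Delta y\||a|+\theta^{1-k}\|\Delta y\|\|h\|\big)\le\ell\,\|(\Delta t,\Delta y)\|\,\|(a,h)\|.$$

On $X\times Y^k$, with the maximum norm, put

$$\hat G_k(z_0,\dots,z_k)=\big(\theta G(z_0/\theta),\ \Phi_0(z_0),\ \dots,\ \Phi_{k-1}(z_{k-1})\big).$$

With the starting points $(\theta x_{-j},0,\dots,0)$, this is a problem of $\mathcal P(\eta')$. Here (A3) follows from (A4), because $\ell_0=\ell$. Denote its iterates by $\hat x_n^k$.

Direct substitution gives

$$\Phi_k\big(\tau_k',\theta^k(x-p_k)\big)=\big(\tau_{k+1}',\theta^{k+1}(G(x)-p_{k+1})\big)\qquad(k\ge1).$$

Hence the affine map

$$T_kx=\big(\theta x,\ (\tau_1',\theta(x-p_1)),\ \dots,\ (\tau_k',\theta^k(x-p_k))\big)$$

satisfies $\hat G_k\circ T_k=T_k\circ G$. We claim that

$$\hat x_n^k=T_kx_n\qquad\text{for }n\ge k(m+1)-m.\tag{7}$$

For $k=0$ this is Lemma 2. Assume it for $k-1$, and let $n+1\ge k(m+1)-m$. Dropping the last component maps the run for $\hat G_k$ to the run for $\hat G_{k-1}$. The inputs of the step therefore have the form

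$$\hat x_{n-j}^k=S(x_{n-j},w_j)\qquad(0\le j\le m),$$

where $w_j\in Y$ and $S(x,w)=T_kx+(0,\dots,0,w)$.

The map $\hat G_k$ does not depend on its last argument, so $\hat G_k(S(x,w))=S(G(x),0)$. Thus Lemma 2 applies to $S$ and the product map $(x,w)\mapsto(G(x),0)$. On this product the method acts componentwise. By (2) with $B=0$, its output is $(x_{n+1},0)$. Hence $\hat x_{n+1}^k=T_kx_{n+1}$, which proves (7).

The run for $\hat G_k$ does not escape, so (7) gives $\theta^k\|x_n-p_k\|<\rho$. Together with (4), this proves (6), and convergence follows. ∎

We arrive at the main result.

**Theorem 4.** *Consider a method as in Definition 1, with rational data as above.*

*(a) The constant $\eta^*$ is the supremum of the numbers $\eta<\bar\eta$ that have a certificate. Hence one algorithm produces valid criteria whose constants tend to $\eta^*$ from below.*

*(b) Suppose that $\mathbb K=\mathbb C$, or that $\mathbb K=\mathbb R$, $\ell_0=\ell$ and $R=\infty$. Then*

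$$\eta^*=\min\{\bar\eta,\eta_{\rm test}\},\tag{8}$$

*where $\eta_{\rm test}$ is the infimum of the numbers $\eta$ for which the run escapes strictly on some test problem of $\mathcal P(\eta)$. In particular, $\eta^*$ is unchanged if only finite-dimensional spaces are allowed. Moreover, one algorithm computes $\eta^*$ to any prescribed accuracy from the method and the data.*

**Proof.** Part (a) follows from Theorem 1 and the inequality $\eta^*\le\bar\eta$, because certificates can be enumerated.

For (b), it is clear that $\eta^*\le\min\{\bar\eta,\eta_{\rm test}\}$. Let $\eta$ be below this minimum, and choose $\eta'$ with $\eta<\eta'<\eta_{\rm test}$. By Theorem 2(a), no run on $\mathcal P(\eta')$ escapes. By Theorem 3, the method converges on $\mathcal P(\eta)$. This proves (8).

For every $\eta>\eta^*$, failure is therefore witnessed by a test problem or by a scalar quadratic. Both are finite-dimensional.

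Finally, Lemma 3 shows that a strict escape on a test problem can be verified by a finite computation. For suitable $\sigma$ and large $k$, the earlier discretized nodes lie in $U[\sigma]$, and the escaping one has norm greater than $\rho+K\varepsilon_k$. By (8), enumerating such verifications, together with the bound $\bar\eta$, gives upper bounds that tend to $\eta^*$. Run this search alongside the search in (a) until the gap is as small as required. ∎

**Remark 1.** A certificate for $R=\infty$ contains only finitely many bounds. It remains valid for every finite $R\ge\rho$ that exceeds them. Thus, for each $\eta<\eta^*$, the algorithm also supplies a finite ball on which it suffices to assume (A3) and (A4).

**Remark 2.** For Newton's method with $\rho=(1-q)/\ell_0$, the requirement of remaining in $U(\rho)$ does not change $\eta^*$. Indeed, let $x_n$ be the first iterate outside $U(\rho)$. If $x_n\notin U(R)$, the next step is undefined. Otherwise, choose a functional $f$ with $\|f\|\le1$ and $f(x_n)=\rho$. On $X\times\mathbb K$, with the sum norm, the map

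$$(x,t)\mapsto\big(G(x),\ (q+\ell_0f(x))t\big)$$

satisfies (A1)–(A4). Its Newton iterates are $(x_j,0)$ for $j\le n$, and the operator to be inverted at $(x_n,0)$ is singular.

## 3. Numerical Examples

In both examples $q=0$ and $\ell_0=\rho=1$, so $\bar\eta=1/2$. The computations are valid for either field and every $R\ge1$.

**Example 1.** For Stirling's method with $\ell=1$, we show that

$$0.4\le\eta^*\le0.48.$$

Put $y_n=G(x_n)$, $\ a_n=y_n-x_n$ and $c_n=x_{n+1}-y_n$. The method reads $c_n=G'(y_n)(a_n+c_n)$, and

$$a_{n+1}=G(y_n+c_n)-G(y_n-a_n)-G'(y_n)(a_n+c_n).$$

Consequently,

$$\|c_n\|\le\frac{\|y_n\|\|a_n\|}{1-\|y_n\|},\qquad\|a_{n+1}\|\le\frac{\|a_n\|^2+\|c_n\|^2}2,\qquad\|y_{n+1}\|\le\eta+\frac{(\|y_n\|+\|c_n\|)^2}2.$$

For $\eta=0.4$, these inequalities give the bounds in Table 1.

**Table 1.** Upper bounds for Stirling's method on $\mathcal P(0.4)$.

| $n$ | $\Vert x_n\Vert$ | $\Vert y_n\Vert$ | $\Vert a_n\Vert$ | $\Vert c_n\Vert$ |
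|---|---|---|---|---|
| 0 | 0 | 2/5 | 2/5 | 4/15 |
| 1 | 2/3 | 28/45 | 26/225 | 728/3825 |
| 2 | 0.813 | 0.731 | 0.025 | 0.068 |

Suppose $\|y_n\|\le3/4$ and $\|a_n\|\le1/40$. Then $\|c_n\|\le3\|a_n\|$, $\ \|x_{n+1}\|\le0.825$, $\ \|y_{n+1}\|<3/4$ and $\|a_{n+1}\|\le\|a_n\|/8$. Hence the method converges on $\mathcal P(0.4)$.

For the upper bound, take $\mathbb K^4$ with the norm $\sum_i|z_i|$ and the map

$$G(z)=\Big(\eta,\ \ \tfrac12z_1^2+z_1z_2,\ \ \tfrac12z_2^2,\ \ (z_1-z_2)z_3+\tfrac12z_3^2+(z_1+z_2+z_3)z_4\Big).$$

Every vector $\partial_i\partial_jG$ has norm at most $1$, so this problem belongs to $\mathcal P(\eta)$. With $\mu=\eta^2/(2(1-\eta))$, we obtain

$$x_1=(\eta,2\mu,0,0),\qquad y_1=(\eta,(1+\eta)\mu,2\mu^2,0),\qquad x_2=(\eta,\mu,(1-\eta)\mu^2,v),$$

where

$$v=\frac{2\mu^3+(1-\eta)\mu^2\big(\eta-(1+\eta)\mu+2\mu^2\big)}{1-\|y_1\|}.$$

For $\eta=0.48$, we find $\|x_2\|=1.026\ldots$, so the run escapes.

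On the scalar equation $t=0.48+t^2/2$, by contrast, the iterates are approximately $0.923$, $0.742$, $0.796$ and $0.79998$, and they approach the root $0.8$. So the scalar quadratic is not the worst case for Stirling's method.

**Example 2.** For Newton's method, criterion (31) of [1] reads

$$\eta\le\frac4{4+\sqrt{\ell+8}+\sqrt\ell}.$$

The right side tends to $0$ as $\ell\to\infty$. However, $\eta^*\ge1/4$ for every $\ell$.

Indeed, for $\eta=1/4$ we have $\|x_1\|\le1/4$ and $\|x_2-x_1\|\le1/24$. Suppose $\|x_n\|\le0.32$ and $\|x_{n+1}-x_n\|\le1/24$. The identity $x_{n+1}=G(x_n)+G'(x_n)(x_{n+1}-x_n)$ gives

$$\|x_{n+1}\|\le\frac14+\frac{0.32^2}2+\frac{0.32}{24}<0.32.$$

Condition (A3) then gives $\|x_{n+2}-x_{n+1}\|\le\frac{0.64}{0.68}\|x_{n+1}-x_n\|$, and convergence follows. Thus the constants produced by Theorem 4(a) can exceed that of [1] by an arbitrarily large factor.

## 4. Conclusions

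For the methods of Definition 1 under (A1)–(A4), the seven elementary rules (E1)–(E7) suffice to certify every true convergence statement strictly below the solvability limit. When such a statement holds, the optimal error bounds and the least majorizing sequence are computable, and finite triangular systems approach them. In complex spaces, and in real spaces under a single global Lipschitz condition, the optimal constant $\eta^*$ is also computable and is determined in finite dimensions.

Two limitations remain. For real spaces with $\ell_0<\ell$ or $R<\infty$, we have shown only that $\eta^*$ can be approximated from below, and we do not know whether Theorem 3 holds there. Also, the algorithms are exhaustive searches, and we make no claim about their efficiency.
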